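# A Sharp Recovery Threshold for Low-Rank Regularized Image Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when the sum of a gradient penalty and the nuclear norm completes a multiband image exactly. We consider piecewise constant images of high resolution with $b$ bands, rank $r$, random spectra, and a slanted edge. Each entry is observed with probability $p$. Anisotropic total variation alone succeeds with probability at most $p^b$, and the nuclear norm alone fails once $r/b$ exceeds $p$. We prove that their sum has a sharp threshold at $r/b=\psi(p)$, where $\psi$ is explicit and $\psi(p)\sim(3p/\pi^2)^{1/3}$ as $p\to0$. With a concave gradient penalty, the global minimizer is exact for every ratio $r/b$ bounded away from one.

## 1. Introduction

Multispectral and hyperspectral sensors often deliver only part of a data cube, and the missing entries must be restored before the scene can be segmented. Two properties make this possible: the spectra of the pixels span a subspace of small dimension, and each band is nearly piecewise constant. The usual way to exploit both is to add the nuclear norm to a Total Variation (TV) penalty; see, e.g., Golbabaee and Vandergheynst [11], He et al. [13], and Li et al. [16]. El Guide et al. [10] add the nuclear norm to the Convex-Non-Convex (CNC) penalty of Chan et al. [6]. They analyze an iterative solver and report improved completions from as little as 10% of the data. This raises the question of how much is gained by adding the two terms, and how much by non-convexity.

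Available theory does not answer it. Exact completion by the nuclear norm alone is well understood [4, 21], and Cai et al. [3] bound the error of TV completion. Wang et al. [20] point out that the additive models lack an exact recovery guarantee. They turn instead to a different regularizer, the nuclear norm of the gradient. Cao et al. [5] derive error bounds for non-convex penalties on gradient tensors.

There is also reason to doubt that addition helps. Oymak et al. [18] show for several pairs of structures that a combination of norms needs, in order of magnitude, as many samples as the better norm alone. Their bound uses a proxy for the sample size of each norm. The proxy is accurate for the $\ell_1$ and nuclear norms, but it does not capture the difficulty that TV has in locating an edge.

Let the $N=n_1n_2$ pixels form a periodic grid. We store an image with $b$ bands as a matrix $X\in\mathbb R^{N\times b}$, whose entries are observed on a set $\Omega$, and study the problem

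$$
\min_U\ J(U)=R(U)+\mu\|U\|_*\quad\text{such that}\quad U_{ij}=X_{ij},\ \ (i,j)\in\Omega. \tag{1.1}
$$

Here $\|\cdot\|_*$ is the nuclear norm and

$$
R(U)=\sum_{j=1}^b\sum_{i\sim i'}\phi(|U_{ij}-U_{i'j}|),
$$

where the inner sum runs over all pairs of horizontally or vertically adjacent pixels. The choice $\phi(t)=t$ gives the convex *LR-TV model*. For $T_2>0$, the choice

$$
\phi(t)=\begin{cases}t-t^2/(2T_2),&0\le t\le T_2,\\ T_2/2,&t>T_2,\end{cases} \tag{1.2}
$$

gives the *LR-CNC model*. Up to a factor, (1.2) is the penalty of [6, 10] with smoothing parameter $T=0$; the experiments in [10] use $T=10^{-6}$. Unlike [10], we impose the data as a constraint, use the pixels-by-bands unfolding of [11, 13], and penalize the two partial differences separately. Proposition 3.6 shows that the last choice matters.

The threshold is given by the function

$$
\psi(p)=p+(1-p)\frac{\theta}{\pi},\qquad\text{where}\quad \tan\theta-\theta=\frac{\pi p}{1-p},\quad 0<\theta<\frac\pi2. \tag{1.3}
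$$

It is increasing and satisfies $\psi(p)>p$. Since $\tan\theta-\theta\sim\theta^3/3$, we have $\psi(p)\sim(3p/\pi^2)^{1/3}$ as $p\to0$.

Our results concern piecewise constant images of rank $r$ with random spectra and sufficiently wide regions, with at least a logarithmic number of samples per pixel. They are as follows.

(i) The LR-TV model recovers the image exactly when $r/b$ is below $\psi(p)$. Above this value it fails for every $\mu$, provided that the image has one slanted edge (Theorems 3.3 and 3.4).

(ii) For such an image the gradient penalty alone fails, and the nuclear norm alone needs at least about $r$ samples per pixel (Proposition 3.5). For $r\ll b$, the sum needs only about $\pi^2r^3/(3b^2)$, or a logarithmic number if that is larger.

(iii) For small $\mu$, the global minimizer of the LR-CNC model is exact whenever $r/b$ is bounded away from one (Theorem 3.7).

To our knowledge, (i) is the first sharp threshold for completion by an additive low-rank and TV model.

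The proof reduces (1.1) to one conic problem for each pixel near an edge. The observation that TV cannot locate a jump between two samples appears in [3, Example 3.2]. We treat the conic problem with Gordon's inequality [12], a standard tool for phase transitions in convex programs [1, 19]. This problem is equivalent to a question about the faces of the cone spanned by $b$ random points on a half-sphere [2, 15]. In the limit $b\to\infty$, Kabluchko [14] shows that the expected number of extreme rays in dimension $r$ grows like $r^{3/2}$. This is the geometric counterpart of our cube root.

Section 2 carries out the reduction and Section 3 presents the recovery theorems. Section 4 gives examples and Section 5 concludes. The longer proofs are in the appendices.

## 2. Reduction to single pixels

This section specifies the image model and treats the two terms of $J$ as separate subproblems.

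We write $U_i$ for the $i$th row of $U$, viewed as a column vector, and $\|U\|_1$ for the sum of the absolute values of the entries. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero, and $x_S$ is defined in the same way for a vector $x$ and an index set $S$. Distances are Euclidean. The image is

$$
X=AV^T,
$$

where $A\in\mathbb R^{N\times r}$ is a fixed matrix of rank $r\le b$, and $V\in\mathbb R^{b\times r}$ is uniformly distributed among the matrices with orthonormal columns. Each index belongs to $\Omega$ with probability $p\in(0,1)$, independently of the other indices and of $V$. Put

$$
\mathcal V=\operatorname{range}(V),\quad Q=A(A^TA)^{-1/2},\quad L=\log(Nb),\quad w=\lceil3L/p\rceil,\quad q_d=1-(1-p)^d.
$$

Our results also cover the linear mixing model $X=AG$ with a standard Gaussian matrix $G\in\mathbb R^{r\times b}$. Indeed, $G=(GG^T)^{1/2}V^T$ with $V$ independent of $GG^T$, and our hypotheses on $A$ are invariant under right multiplication by invertible matrices.

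Fix a set $\Gamma$ of adjacent pairs $\{k,k'\}$ with $A_k\ne A_{k'}$. We call its members *jumps*. The remaining variation is

$$
\nu=\sum_{i\sim i',\ \{i,i'\}\notin\Gamma}\|X_i-X_{i'}\|_1.
$$

The main case is $\nu=0$, in which $X$ is piecewise constant with edge set $\Gamma$. Allowing $\nu>0$ accommodates shading and sharp corners. In this section we assume that

$$
n_1,n_2\ge2w,\ \text{ and any two jumps on the same grid line have at least $2w$ pixels between them.} \tag{2.1}
$$

In particular, $L\ge1$ and $w\le4L/p$.

For $1\le d\le w$, let $\mathcal L_d$ consist of the $d$th pixels to the left and to the right of each horizontal jump. By (2.1), these layers are disjoint, and each pixel of their union $\mathcal L$ belongs to exactly one jump. The *boundary leverage* is

$$
\beta=\max_{1\le d\le w}\sum_{i\in\mathcal L_d}\|Q_i\|_2^2.
$$

Suppose that $\nu=0$ and that consecutive horizontal jumps have at least $W$ pixels between them. Then $Q_i$ is constant between jumps and $\sum_i\|Q_i\|_2^2=r$, so $\beta\le2r/W$. Thus $\beta$ is small at high resolution.

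Let $i\in\mathcal L_d$ belong to the jump $\{k,k'\}$, with $k$ on the side of $i$. Put $x_i=X_{k'}-X_k$. Let $S_i$ be the set of bands that are observed in at least one of the $d$ pixels from $i$ to $k$. Each band lies in $S_i$ independently with probability $q_d$. Define the cone

$$
K(x,S)=\{h\in\mathbb R^b:\ h_S=0,\ \ x_jh_j\ge0\text{ for all }j\}.
$$

### 2.1. The subproblem for the gradient penalty

Let $\mathcal E$ be the event that, in every band, any $w$ consecutive pixels of a grid line include an observed one. It fails with probability at most $2Nb(1-p)^w\le2(Nb)^{-2}$.

On $\mathcal E$, the observed pixels of a band cut each grid line into *gaps*. A gap is a path with observed end points, unobserved interior points, and at most $w$ increments. By (2.1), it contains at most one jump.

**Lemma 2.1.** *Let $\phi(t)=t$ and let $\mathcal E$ hold. Every $H$ with $P_\Omega H=0$ can be written as $H=H^0+H^1$, where $H^0_i=0$ for $i\notin\mathcal L$, $H^0_i\in K(x_i,S_i)$ for $i\in\mathcal L$, and*

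$$
R(X+H)-R(X)\ge\frac2w\|H^1\|_1-2\nu.
$$

*Proof.* Consider a gap in band $j$, with points $0,\dots,m$. Let $u$ and $h$ be the restrictions of $X$ and $H$ to it, so that $h_0=h_m=0$. Write $\operatorname{var}$ for the sum of the absolute increments.

Let $y$ have the same increment as $u$ at the jump, if there is one, and zero increments elsewhere. With $\nu'=\operatorname{var}(u-y)$,

$$
\operatorname{var}(u+h)-\operatorname{var}(u)\ge\operatorname{var}(y+h)-|y_m-y_0|-2\nu'.
$$

Let $y_l+h^0_l$ be the point nearest to $y_l+h_l$ in the interval with end points $y_0$ and $y_m$, and put $h^1=h-h^0$. For every $l$,

$$
\operatorname{var}(y+h)\ge|y_l+h_l-y_0|+|y_m-y_l-h_l|=|y_m-y_0|+2|h^1_l|.
$$

Hence the gap contributes at least $(2/w)\|h^1\|_1-2\nu'$. Define $H^0$ and $H^1$ from the horizontal gaps, and use only the bound $-2\nu'$ on the vertical gaps. Summation gives the inequality.

Finally, $H^0_{ij}\ne0$ only if $i$ is interior to a horizontal gap of band $j$ that contains a jump. In that case $i\in\mathcal L$, $j\notin S_i$, and $H^0_{ij}$ lies between $0$ and $(x_i)_j$. ∎

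### 2.2. The subproblem for the nuclear norm

It remains to control perturbations supported on $\mathcal L$. The nuclear norm does so if their rows form a positive angle with $\mathcal V$.

**Lemma 2.2.** *Let $0<\rho\le1$ and $\beta\le\rho^2p/(100L)$. Suppose that $H_i=0$ for $i\notin\mathcal L$ and*

$$
\operatorname{dist}(H_i,\mathcal V)\ge\rho\sqrt{q_d}\,\|H_i\|_2,\qquad i\in\mathcal L_d,\quad1\le d\le w. \tag{2.2}
$$

*Then $\|X+H\|_*\ge\|X\|_*+\tfrac12\rho\sqrt p\,\|H\|_F$.*

*Proof.* From $(1-p)^d\le1/(1+pd)$ we get $1/q_d\le1+1/(pd)$. Therefore

$$
\kappa^2:=\sum_{d=1}^w\sum_{i\in\mathcal L_d}\frac{\|Q_i\|_2^2}{\rho^2q_d}\le\frac\beta{\rho^2}\Big(w+\frac{1+\log w}p\Big)\le\frac{6\beta L}{\rho^2p}\le\frac1{16}.
$$

Put $E=H(I-VV^T)$, so that $\|E_i\|_2=\operatorname{dist}(H_i,\mathcal V)$. The polar factor of $X$ is $QV^T$. The formula for the subdifferential of the nuclear norm (see, e.g., [4]) gives

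$$
\|X+H\|_*-\|X\|_*\ge\langle QV^T,H\rangle+\|(I-QQ^T)E\|_*.
$$

Both $|\langle QV^T,H\rangle|$ and $\|Q^TE\|_F$ are at most $\sum_i\|Q_i\|_2\|H_i\|_2$. By (2.2) and the Cauchy–Schwarz inequality, this sum is at most $\kappa\|E\|_F$. Since $\|\cdot\|_*\ge\|\cdot\|_F$, the right-hand side above is at least $(1-2\kappa)\|E\|_F\ge\frac12\rho\sqrt p\,\|H\|_F$. ∎

## 3. Recovery analysis

This section first determines when (2.2) holds and then derives the recovery theorems. The letters $c$ and $C$ denote positive constants. They may change from one occurrence to the next and depend at most on the accuracy parameter $\varepsilon$ or $\eta$ in $(0,1)$.

Let $0\le m<b$ and $0<q<1$. Let $x,g\in\mathbb R^b$ and $G\in\mathbb R^{b\times m}$ be standard Gaussian, and let $S$ contain each band with probability $q$, all independently. Put

$$
K=K(x,S),\qquad\mathcal W=\operatorname{range}[x,G],\qquad\delta=b\,\psi(q),\qquad D=\operatorname{dist}(g,K+\mathbb Rx).
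$$

The pair $(x/\|x\|_2,\mathcal W)$ consists of a unit vector and an $(m+1)$-dimensional subspace containing it. Its law is the unique orthogonally invariant law on such pairs. For $m=r-1$, it is therefore also the law of $(x_i/\|x_i\|_2,\mathcal V)$.

**Lemma 3.1.** *We have*

$$
\mathbb P\{D^2<(1-\eta)\delta\}\le Ce^{-cqb},\qquad\mathbb P\{D^2>(1+\eta)\delta\}\le C/(qb).
$$

The proof is given in Appendix A.

**Proposition 3.2.**

*(a) If $m\le(1-\varepsilon)\delta$, then with probability at least $1-Ce^{-cqb}$,*

$$
\operatorname{dist}(h,\mathcal W)\ge\frac{\varepsilon\sqrt q}{100}\|h\|_2\quad\text{for all }h\in K.
$$

*(b) If $(1+\varepsilon)\delta\le m\le b-2$, then $K\cap\mathcal W\ne\{0\}$ with probability at least $1-C/(qb)$.*

*(c) If $m+1\le(1-\varepsilon)b$, then with probability at least $1-Ce^{-cqb}$, we have $\operatorname{dist}(x_\Lambda,\mathcal W)\ge c\sqrt q\,\|x_\Lambda\|_2$ for all sets $\Lambda$ disjoint from $S$.*

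Appendix B contains the proof. We can now state the main results.

**Theorem 3.3.** *Let $\phi(t)=t$. For every $\varepsilon$ there are constants $c$ and $C$ with the following property. Assume (2.1) and*

$$
pb\ge CL,\qquad\beta\le cp/L. \tag{3.1}
$$

*If $r\le(1-\varepsilon)\psi(p)\,b$, then with probability at least $1-1/(Nb)$, the inequality*

$$
\frac{\varepsilon\mu\sqrt p}{200}\|U-X\|_F\le J(U)-J(X)+2\nu+6\|P_\Omega(U-X)\|_1 \tag{3.2}
$$

*holds for all $U$ and all $0<\mu\le1/w$. In particular, if $\nu=0$, then $X$ is the unique solution of (1.1).*

*Proof.* Put $\rho=\varepsilon/100$. Since $\psi(q_d)\ge\psi(p)$, Proposition 3.2(a) applies to each $i\in\mathcal L_d$ with $m=r-1$ and $q=q_d$. Take a union bound over at most $N$ pixels and use $pb\ge CL$. With the stated probability, $\mathcal E$ holds and (2.2) holds whenever $H_i\in K(x_i,S_i)$.

Let $P_\Omega H=0$, and split $H$ as in Lemma 2.1. Apply Lemma 2.2 to $H^0$ and use $\|H^1\|_F\le\|H^1\|_*\le\|H^1\|_1$. This gives

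$$
J(X+H)-J(X)+2\nu\ge\Big(\frac2w-\mu\Big)\|H^1\|_1+\frac{\mu\rho\sqrt p}2\|H^0\|_F\ge\frac{\mu\rho\sqrt p}2\|H\|_F.
$$

For general $U$, apply this bound to $X+H=U-Z$, where $Z=P_\Omega(U-X)$. Each pixel has four neighbors and $\mu\le1$, so $J(U-Z)\le J(U)+5\|Z\|_1$. Also, $\|U-X\|_F\le\|H\|_F+\|Z\|_1$. This proves (3.2). ∎

For the converse, we say that two pixels form a *step* if their rows $\alpha$ and $\alpha'$ in $A$ differ, and each of the two pixels has two neighbors with row $\alpha$ and two with row $\alpha'$. Steps occur along any digitized straight edge that is not parallel to an axis. The next three results do not require (2.1) or (3.1).

**Theorem 3.4.** *Let $\phi(t)=t$, let $A$ have a step, and let $r\ge(1+\varepsilon)\psi(p)\,b$. With probability at least $1-C/(pb)$, there is a feasible $U$ with $R(U)=R(X)$ and $\|U\|_*<\|X\|_*$. Then $X$ does not solve (1.1) for any $\mu>0$.*

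*Proof.* We may assume $\varepsilon pb\ge4$, since otherwise the claim is void for large $C$. Let $i$ and $i'$ form the step, with rows $\alpha$ and $\alpha'$. Then

$$
\langle Q_i,\alpha'-\alpha\rangle+\langle Q_{i'},\alpha-\alpha'\rangle=-(\alpha'-\alpha)^T(A^TA)^{-1/2}(\alpha'-\alpha)<0.
$$

After exchanging the two pixels if necessary, $\langle Q_i,\alpha'-\alpha\rangle<0$.

Fix a subspace $\mathcal Z\subset\mathbb R^r$ of dimension $r-2$ that is orthogonal to $Q_i$ and to $\alpha'-\alpha$. Put $x=V(\alpha'-\alpha)$ and $\mathcal V_0=\mathbb Rx+V\mathcal Z$, and let $S$ be the set of bands observed at $i$. Apply Proposition 3.2(b) with $m=r-2$, $q=p$, and $\varepsilon/2$ in place of $\varepsilon$. With the stated probability there is a nonzero $h\in K(x,S)\cap\mathcal V_0$. Almost surely $x$ has no zero entry, and then $\langle h,x\rangle>0$.

Write $h=Vz$ with $z\in\tau(\alpha'-\alpha)+\mathcal Z$. Since $\langle h,x\rangle=\tau\|x\|_2^2$, we have $\tau>0$, and hence $\langle Q_i,z\rangle<0$. The matrix $U=X+te_ih^T$ is feasible, and $\|U\|_*=\|A+te_iz^T\|_*$. The nuclear norm is differentiable at the full-rank matrix $A$, with gradient $Q$. Thus

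$$
\|U\|_*=\|X\|_*+t\langle Q_i,z\rangle+o(t). \tag{3.3}
$$

For small $t>0$, each $th_j$ lies between $0$ and $x_j$. The four differences at $i$ in band $j$ then contribute $2|th_j|+2|x_j-th_j|=2|x_j|$. Hence $R(U)=R(X)$. ∎

**Proposition 3.5.** *Let $A$ have a step.*

*(a) For $\mu=0$ and either choice of $\phi$, $X$ is the unique solution of (1.1) with probability at most $p^b$.*

*(b) If $r\ge(1+\varepsilon)pb$, then $X$ minimizes the nuclear norm among the feasible matrices with probability at most $C/(pb)$.*

*(c) If $A$ has $M$ disjoint steps and $\phi(t)=t$, then $X$ solves (1.1) for some $\mu>0$ with probability at most $\exp(-M(1-p)^b)$.*

*Proof.* Choose $i$, $x$, and $S$ as in the preceding proof.

(a) If some band $j$ is not in $S$, then adding $x_j$ to $X_{ij}$ leaves $R$ unchanged.

(b) By Chebyshev's inequality, $|S|<r$ with probability at least $1-C/(pb)$. Given such an $S$, the subspace $\{z:(Vz)_S=0\}$ is nonzero and has a rotation invariant law. Since $Q_i\ne0$, it almost surely contains a vector $z$ with $\langle Q_i,z\rangle<0$. Now use (3.3).

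(c) If $S$ is empty, the preceding proof works with $h=x$. This happens independently for the $M$ steps, each time with probability $(1-p)^b$. ∎

By (c), the first condition in (3.1) is necessary up to a constant when $M$ is at least a fixed positive power of $Nb$. We show next that the isotropic discretization can lose the cube root.

**Proposition 3.6.** *Replace $R$ by the sum, over all pixels and bands, of the Euclidean norm of the forward-difference gradient. Suppose that for $|k|,|l|\le2$, the row of $A$ at pixel $(k,l)$ is $\alpha$ if $l\le k$ and $\alpha'\ne\alpha$ if $l>k$. If $r\ge10^4pb$, then with probability at least $1-C/(pb)$, $X$ does not solve (1.1) for any $\mu\ge0$.*

*Proof.* We may assume $pb\ge1$. The pixels $(0,0)$ and $(0,1)$ form a step. Choose $i$, $x$, $S$, and $\mathcal V_0$ as in the proof of Theorem 3.4.

For either pixel, the three terms of $R(X+te_ih^T)$ that involve $(i,j)$ are $|th_j|$, $|x_j-th_j|$, and $((x_j-th_j)^2+t^2h_j^2)^{1/2}$. The right derivative of $R$ at $t=0$ is therefore

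$$
\|h\|_1-2\langle\operatorname{sign}x,h\rangle\le3\|h-x\|_1-\|x\|_1.
$$

After rescaling $x$, we may represent $\mathcal V_0$ as $\operatorname{range}[x,G]$, with Gaussian entries and $m=r-2\ge7200pb$. Let $G_S$ consist of the rows of $G$ indexed by $S$. By Chebyshev's inequality and (B.2), with probability at least $1-C/(pb)$,

$$
|S|\le2pb,\quad\|x_S\|_2^2\le2pb,\quad\|x\|_1\ge b/2,\quad\|G\|_2\le3\sqrt b,\quad\sigma_{\min}(G_S)\ge\sqrt m/2.
$$

Let $h=x+Gz$, where $z$ is the shortest vector for which $h_S=0$. Then $\|h-x\|_2\le6\sqrt{2pb/m}\,\sqrt b\le\sqrt b/10$, so the derivative of $R$ is negative. Moreover, $\|x\|_2\ge\sqrt b/2$ gives $\langle h,x\rangle>0$. The nuclear norm therefore decreases as well, by the argument leading to (3.3). ∎

The penalty (1.2) does not allow a jump to be spread over several pixels at no cost. The cone $K$ is then replaced by a finite set, and the restriction imposed by $\psi$ disappears.

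**Theorem 3.7.** *Let $\phi$ be given by (1.2). Assume $\nu=0$, (2.1), and (3.1) with suitable constants depending on $\varepsilon$. If $r\le(1-\varepsilon)b$, then with probability at least $1-1/(Nb)$ there is a number $\mu_0=\mu_0(X,\Omega,T_2)>0$ such that $X$ is the unique global solution of (1.1) for all $0<\mu<\mu_0$.*

This is proved in Appendix C.

## 4. Examples

The examples below are consequences of the theorems. They do not report simulations.

### 4.1. Image completion

Table 4.1 evaluates (1.3). Its last three columns correspond to the sampling rates used in [10].

| $p$ | 0.001 | 0.01 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|---|
| Nuclear norm (upper bound) | 0.001 | 0.01 | 0.1 | 0.2 | 0.3 |
| LR-TV | 0.068 | 0.15 | 0.36 | 0.47 | 0.57 |
| LR-CNC (global minimizer) | 1 | 1 | 1 | 1 | 1 |

*Table 4.1. Limiting value of the largest recoverable ratio $r/b$.*

For a concrete scene, take $r\ge2$ materials in diagonal stripes of width $W$. Let $n_1=n_2=rW$, and let the row of $A$ at $(k,l)$ be the coordinate vector with index $\lfloor(l-k)/W\rfloor\bmod r$. Then $\nu=0$ and $A$ has steps. If $W\ge2w$, then (2.1) holds and $\beta=2r/W$.

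Choose $r=\lfloor b^{2/3}\rfloor$, $W=b^2$, and $p=CL/b$. For large $b$, Theorem 3.3 gives exact recovery from $O(\log b)$ samples per pixel. This order is optimal for LR-TV by Proposition 3.5(c). The nuclear norm alone needs at least about $b^{2/3}$ samples per pixel, and TV alone needs almost all $b$.

The same scene shows that some spacing of the jumps is necessary. We have $\|X\|_*=\sqrt{rN}$, and the total variation $R(X)$ is of order $N\sqrt b/W$ with high probability. The zero-filled image is feasible and satisfies

$$
\mathbb E\|P_\Omega X\|_*\le\sqrt{pbN},\qquad\mathbb ER(P_\Omega X)\le4pN\sqrt b.
$$

It thus improves on $X$ in both terms when $r\gg pb$ and $W\ll1/p$. The spacing in (2.1) is therefore optimal up to a factor of order $L$.

### 4.2. Image segmentation

Let $B$ be noisy data with $\|P_\Omega(B-X)\|_F\le\sigma$. Take $\phi(t)=t$, $\mu=1/w$, and $\lambda=6\sqrt{|\Omega|}/\sigma$, and let $\widehat U$ minimize

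$$
\frac\lambda2\|P_\Omega(U-B)\|_F^2+J(U).
$$

With $y=\|P_\Omega(\widehat U-B)\|_F$, the right-hand side of (3.2) is at most

$$
\frac\lambda2(\sigma^2-y^2)+2\nu+6\sqrt{|\Omega|}\,(y+\sigma)\le2\nu+12\sqrt{|\Omega|}\,\sigma.
$$

On the event of Theorem 3.3, we obtain

$$
\|\widehat U-X\|_F\le CLp^{-3/2}\big(\nu+\sqrt{|\Omega|}\,\sigma\big).
$$

Suppose that distinct spectra of $X$ are at distance at least $\Delta$, and that this bound is below $\Delta/4$. Then grouping the pixels whose restored spectra are closer than $\Delta/2$ gives the exact segmentation.

## 5. Conclusion

Adding anisotropic TV to the nuclear norm raises the recoverable ratio $r/b$ from at most $p$ to exactly $\psi(p)$. A concave gradient penalty raises it to one. In both cases, neither term achieves this without the other.

The results assume random spectra, and we do not know the weakest admissible condition on $\beta$. Theorem 3.7 concerns global minimizers and does not assert that an iterative method finds them. Gradient penalties that couple the bands [9, 20] are different regularizers, and our lower bounds do not apply to them.

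## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, Information and Inference, 3, 224–294 (2014).

[2] I. Bárány, D. Hug, M. Reitzner, R. Schneider, Random points in halfspheres, Random Structures & Algorithms, 50, 3–22 (2017).

[3] J.-F. Cai, J. K. Choi, K. Wei, Approximation theory of total variation minimization for data completion, arXiv:2207.07473 (2022).

[4] E. J. Candès, B. Recht, Exact matrix completion via convex optimization, Foundations of Computational Mathematics, 9, 717–772 (2009).

[5] W. Cao, Y. Chen, Q. Zhao, J. Li, A. Cichocki, Exponential-family tensor completion via nonconvex dual total-variation regularization, arXiv:2606.30958 (2026).

[6] R. Chan, A. Lanza, S. Morigi, F. Sgallari, Convex non-convex image segmentation, Numerische Mathematik, 138, 635–680 (2018).

[7] S. Dasgupta, A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, Random Structures & Algorithms, 22, 60–65 (2003).

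[8] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[9] J. Duran, M. Moeller, C. Sbert, D. Cremers, Collaborative total variation: a general framework for vectorial TV models, arXiv:1508.01308 (2015).

[10] M. El Guide, A. El Hachimi, K. Jbilou, L. Reichel, Low-rank regularized convex-non-convex problems for image segmentation or completion, arXiv:2508.21765 (2025).

[11] M. Golbabaee, P. Vandergheynst, Joint trace/TV norm minimization: a new efficient approach for spectral compressive imaging, IEEE International Conference on Image Processing (2012).

[12] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel Journal of Mathematics, 50, 265–289 (1985).

[13] W. He, H. Zhang, L. Zhang, H. Shen, Total-variation-regularized low-rank matrix factorization for hyperspectral image restoration, IEEE Transactions on Geoscience and Remote Sensing, 54, 178–188 (2016).

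[14] Z. Kabluchko, Face numbers of high-dimensional Poisson zero cells, arXiv:2110.08201 (2021).

[15] Z. Kabluchko, A. Marynych, D. Temesvari, C. Thäle, Cones generated by random points on half-spheres and convex hulls of Poisson point processes, arXiv:1801.08008 (2018).

[16] X. Li, Y. Ye, X. Xu, Low-rank tensor completion with total variation for visual data inpainting, AAAI Conference on Artificial Intelligence (2017).

[17] A. Maurer, A bound on the deviation probability for sums of non-negative random variables, Journal of Inequalities in Pure and Applied Mathematics, 4, Art. 15 (2003).

[18] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices, IEEE Transactions on Information Theory, 61, 2886–2908 (2015).

[19] C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, Conference on Learning Theory, 1683–1709 (2015).

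[20] H. Wang, J. Peng, W. Qin, J. Wang, D. Meng, Guaranteed tensor recovery fused low-rankness and smoothness, arXiv:2302.02155 (2023).

[21] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou, Achieving order-optimal matrix completion via nuclear norm minimization, arXiv:2612.05894 (2026).

## Appendix A. Proof of Lemma 3.1

We use the following inequality [17]. If $Y_1,\dots,Y_b$ are independent copies of a variable $Y\ge0$ and $s>0$, then

$$
\mathbb P\Big\{\sum_jY_j\le(1-s)\,b\,\mathbb EY\Big\}\le\exp\Big(-\frac{s^2b\,(\mathbb EY)^2}{2\,\mathbb EY^2}\Big). \tag{A.1}
$$

Write $t_\pm=\max\{\pm t,0\}$. Let $\chi_j$ be the indicator of $j\in S$, and put $\zeta_j(\tau)=\operatorname{sign}(x_j)g_j+\tau|x_j|$. For $\tau\le\tau'$, define

$$
Y_j(\tau,\tau')=\chi_j\,\zeta_j(\tau)_+^2+\zeta_j(\tau')_-^2.
$$

The first term is zero for $\tau=-\infty$ and the second is zero for $\tau'=\infty$. Computing the distance to $K$ coordinate by coordinate gives

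$$
D^2=\min_{\tau\in\mathbb R}\operatorname{dist}(g+\tau x,K)^2=\min_{\tau\in\mathbb R}\sum_{j=1}^bY_j(\tau,\tau).
$$

We drop the index $j$ in expectations.

*The mean.* Let $\tau=\cot\theta$ with $0<\theta<\pi$. Write $(|x_j|,\operatorname{sign}(x_j)g_j)=\varrho(\cos\omega,\sin\omega)$. The angle $\omega$ is uniform on $(-\pi/2,\pi/2)$ and independent of $\varrho$, and $\mathbb E\varrho^2=2$. Since $\zeta(\tau)=\varrho\cos(\omega-\theta)/\sin\theta$,

$$
\mathbb E\zeta(\tau)_-^2=\frac2{\pi\sin^2\theta}\int_0^\theta\sin^2u\,du=\frac{(1+\tau^2)\theta-\tau}\pi.
$$

Together with $\mathbb E\zeta(\tau)^2=1+\tau^2$, this yields

$$
f(\tau):=\mathbb EY(\tau,\tau)=q(1+\tau^2)+\frac{1-q}\pi\big((1+\tau^2)\theta-\tau\big).
$$

The function $f$ is convex, being an expectation of convex functions. Its derivative is $2q\tau+2(1-q)(\tau\theta-1)/\pi$. This vanishes at the point $\tau_*>0$ where $\tan\theta-\theta=\pi q/(1-q)$. Hence

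$$
\min f=f(\tau_*)=\frac{1-q}\pi\tan\theta=\psi(q).
$$

*The second moment.* Let $\xi$ be standard normal and $s\ge0$. Gaussian integration by parts gives

$$
\mathbb E(\xi-s)_+^4\le\mathbb E\,\xi(\xi-s)_+^3=3\,\mathbb E(\xi-s)_+^2.
$$

Thus $\mathbb E\zeta(\tau)_+^4\le3\,\mathbb E\zeta(\tau)_+^2$ for $\tau\le0$. For $\tau\ge0$, we have $\mathbb E\zeta(\tau)^4=3(1+\tau^2)^2$ and $\mathbb E\zeta(\tau)_+^2\ge(1+\tau^2)/2$. Moreover, $\zeta(\tau)_-$ has the law of $\zeta(-\tau)_+$. So for all $\tau$,

$$
\mathbb E\zeta(\tau)_\pm^4\le3\,\mathbb E\zeta(\tau)_\pm^2+12\big(\mathbb E\zeta(\tau)_\pm^2\big)^2.
$$

At most one of the two terms of $Y=Y(\tau,\tau')$ is nonzero. Whenever $\mathbb EY\ge q/2$, it follows that

$$
\mathbb EY^2\le3\,\mathbb EY+12(\mathbb EY)^2/q\le18(\mathbb EY)^2/q. \tag{A.2}
$$

*The upper tail.* We have $D^2\le\sum_jY_j(\tau_*,\tau_*)$, and this sum has mean $\delta$. By (A.2) and Chebyshev's inequality, it exceeds $(1+\eta)\delta$ with probability at most $18/(\eta^2qb)$.

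*The lower tail.* Let $k=\lceil2/\eta\rceil$. The function $\tau\mapsto q\,\mathbb E\zeta(\tau)_+^2$ increases continuously from $0$ to $\infty$. For $1\le l\le k$, let $\tau_l$ be the point where it equals $l\psi(q)/k$. Put $\tau_0=-\infty$ and $\tau_{k+1}=\infty$.

Each $\zeta_j$ is increasing, so

$$
D^2\ge\min_{0\le l\le k}\sum_jY_j(\tau_l,\tau_{l+1}).
$$

The mean of $Y(\tau_l,\tau_{l+1})$ is $f(\tau_{l+1})-\psi(q)/k$ for $l<k$, and $\psi(q)$ for $l=k$. In both cases it is at least $(1-\eta/2)\psi(q)\ge q/2$. Apply (A.1) with $s=\eta/2$, and use (A.2). All $k+1$ sums are then at least $(1-\eta)\delta$, except with probability at most $(k+1)\exp(-\eta^2qb/144)$. ∎

## Appendix B. Proof of Proposition 3.2

We use Gordon's inequality [12] in the form of [19, Theorem 3(i)]. Let $\mathcal T_1$ and $\mathcal T_2$ be nonempty compact subsets of unit spheres. Let the matrix $M$ and the vectors $g_1,g_2$ be independent and standard Gaussian, of matching sizes. Then for all real $s$,

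$$
\mathbb P\Big\{\min_{u\in\mathcal T_1}\max_{v\in\mathcal T_2}v^TMu<s\Big\}\le2\,\mathbb P\Big\{\max_{v\in\mathcal T_2}\langle g_2,v\rangle-\max_{u\in\mathcal T_1}\langle g_1,u\rangle\le s\Big\}. \tag{B.1}
$$

We also use [8, Theorem II.13]. For $k\ge l$, the singular values of a standard Gaussian $k\times l$ matrix lie in

$$
[\sqrt k-\sqrt l-s,\ \sqrt k+\sqrt l+s] \tag{B.2}
$$

with probability at least $1-2e^{-s^2/2}$. By (A.1) and (B.2), except with probability at most $Ce^{-cqb}$,

$$
\|x_S\|_2^2\ge qb/2,\qquad\|[x,G]\|_2\le3\sqrt b. \tag{B.3}
$$

Let $\mathcal T$ be the set of unit vectors $y\perp x$ with $\langle y,h\rangle\le0$ for all $h\in K$. These are the unit vectors of the polar cone of $K+\mathbb Rx$. By Moreau's decomposition, $\langle g,y\rangle\le D$ for all $y\in\mathcal T$. If $D>0$, then $\mathcal T$ is nonempty and this bound is attained. Let $g'\in\mathbb R^m$ be a further independent standard Gaussian vector.

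*Part (a).* Put $s=\varepsilon\sqrt\delta/8$. By Lemma 3.1, Gaussian concentration, and $\delta\ge qb$, except with probability at most $Ce^{-cqb}$,

$$
D-\|g'\|_2\ge\sqrt{(1-\varepsilon/4)\delta}-\sqrt{(1-\varepsilon/2)\delta}>s.
$$

Conditionally on $(x,S)$, apply (B.1) to $G$, with $\mathcal T_1$ the unit sphere of $\mathbb R^m$ and $\mathcal T_2=\mathcal T$. Then average over $(x,S)$. An empty $\mathcal T$ forces $D=0$ and so falls within the exceptional event. We find that, except with probability at most $Ce^{-cqb}$,

$$
\max_{y\in\mathcal T}y^TGz\ge s\|z\|_2\quad\text{for all }z\in\mathbb R^m. \tag{B.4}
$$

For $m=0$ this step is not needed.

Put $\hat x=x_S/\|x_S\|_2$. The vector $G^T\hat x$ is standard Gaussian in $\mathbb R^m$, and $m\le\delta$. So $\|G^T\hat x\|_2\le2\sqrt\delta$ except with probability at most $e^{-\delta/2}$. Assume this bound, (B.3), and (B.4).

Let $v=\tau x+Gz\in\mathcal W$ and $d=\operatorname{dist}(v,K)$. For $y\in\mathcal T$ and $h\in K$,

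$$
\|v-h\|_2\ge\langle y,v-h\rangle\ge y^TGz.
$$

Hence $\|z\|_2\le8d/(\varepsilon\sqrt\delta)$. Since the elements of $K$ vanish on $S$,

$$
d\ge|\langle v,\hat x\rangle|\ge|\tau|\sqrt{qb/2}-2\sqrt\delta\,\|z\|_2.
$$

This gives $|\tau|\sqrt{qb/2}\le17d/\varepsilon$. Consequently,

$$
\|v\|_2\le3\sqrt b\,(|\tau|+\|z\|_2)\le\frac{3(17\sqrt2+8)\,d}{\varepsilon\sqrt q}\le\frac{100\,d}{\varepsilon\sqrt q}.
$$

Thus every acute angle between nonzero vectors of $\mathcal W$ and $K$ has sine at least $\varepsilon\sqrt q/100$. Apply this to $h\in K$ and its projection onto $\mathcal W$. If the projection is zero, the claim is trivial. This proves (a).

*Part (b).* Suppose that $K\cap\mathcal W=\{0\}$. Then some $y\in\mathcal T$ is orthogonal to $\mathcal W$. Indeed, if $K=\{0\}$, any unit vector of $\mathcal W^\perp$ will do, and one exists because $m+1<b$. Otherwise, strictly separate $\mathcal W$ from the compact convex set $\{h\in K:\langle\operatorname{sign}x,h\rangle=1\}$.

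It follows that $\min_{y\in\mathcal T}\|G^Ty\|_2=0$. Conditionally on $(x,S)$, apply (B.1) to $G^T$, with $\mathcal T_1=\mathcal T$ and $\mathcal T_2$ the unit sphere of $\mathbb R^m$. Letting $s\downarrow0$ gives

$$
\mathbb P\{K\cap\mathcal W=\{0\}\}\le2\,\mathbb P\{\|g'\|_2\le D\}.
$$

By Lemma 3.1 and Chebyshev's inequality, $D^2\le(1+\varepsilon/2)\delta<\|g'\|_2^2$ except with probability at most $C/(qb)$. This proves (b).

*Part (c).* Given $x$, the space $\mathcal W^\perp$ is a uniformly random subspace of $x^\perp$ of dimension $k=b-1-m\ge\varepsilon b$. For a fixed $v\perp x$ and $0<\gamma<1$, [7, Lemma 2.2] gives

$$
\mathbb P\Big\{\operatorname{dist}(v,\mathcal W)^2<\frac{\gamma k}{b-1}\|v\|_2^2\Big\}\le(e\gamma)^{k/2}.
$$

For $\gamma=e^{-1-4/\varepsilon}$, the right-hand side is at most $e^{-2b}$. Apply this to the projections $v_\Lambda$ onto $x^\perp$ of all $2^b$ vectors $x_\Lambda$. Except with probability at most $e^{-b}$,

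$$
\operatorname{dist}(x_\Lambda,\mathcal W)^2\ge\gamma\varepsilon\|v_\Lambda\|_2^2=\gamma\varepsilon\|x_\Lambda\|_2^2\Big(1-\frac{\|x_\Lambda\|_2^2}{\|x\|_2^2}\Big)\quad\text{for all }\Lambda.
$$

If $\Lambda\cap S=\emptyset$, the last factor is at least $\|x_S\|_2^2/\|x\|_2^2\ge q/18$, by (B.3). ∎

## Appendix C. Proof of Theorem 3.7

Apply Proposition 3.2(c) to each pixel of $\mathcal L$ and take a union bound. With probability at least $1-1/(Nb)$, the event $\mathcal E$ holds, and (2.2) holds whenever each $H_i$ has the form $(x_i)_\Lambda$ with $\Lambda\cap S_i=\emptyset$. Here $\rho$ depends only on $\varepsilon$. We fix such an outcome.

The function (1.2) is concave, nondecreasing, and continuously differentiable, with $\phi(0)=0$ and $\phi'(t)<\phi'(0)=1$ for $t>0$. In particular, $\phi(s+t)<\phi(s)+\phi(t)$ for $s,t>0$.

Let $U$ be feasible, and let $\xi=(\xi_1,\dots,\xi_m)$ be its increments on a gap. Their sum $z$ is prescribed: it is the increment of $X$ at the jump in the gap, or zero if there is none. The gap contributes

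$$
F(\xi)=\sum_l\phi(|\xi_l|)-\phi(|z|)
$$

to $R(U)-R(X)$. On the hyperplane $\sum_l\xi_l=z$, the function $F$ has three properties.

1. By strict subadditivity, $F\ge0$, with equality only at the points $ze_1,\dots,ze_m$.

2. Near $ze_k$, put $s=\sum_{l\ne k}|\xi_l|$, so that $\|\xi-ze_k\|_1\le2s$. As $s\to0$, we have $F(\xi)\ge(1-\phi'(|z|)-o(1))s$ if $z\ne0$, and $F(\xi)\ge(1-o(1))s$ if $z=0$.

3. If $\|\xi\|_1$ is large, at least two increments exceed $T_2$ in absolute value, and so $F(\xi)\ge T_2/2$.

By compactness, $F(\xi)$ is therefore at least a positive multiple of $\min\{1,\min_k\|\xi-ze_k\|_1\}$.

On each horizontal gap, replace $\xi$ by a nearest point $ze_k$, keeping the end values. This defines a feasible matrix $U^0$. There are finitely many gaps, and the vertical ones contribute nonnegative amounts. Hence there is a number $c_1>0$, independent of $U$, such that

$$
R(U)-R(X)\ge c_1\min\{1,\|U-U^0\|_1\}.
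$$

The matrix $U^0$ arises from $X$ by moving jumps within their horizontal gaps. So the rows of $U^0-X$ vanish outside $\mathcal L$, and on $\mathcal L$ they have the form $(x_i)_\Lambda$ with $\Lambda\cap S_i=\emptyset$. Lemma 2.2 thus applies to $U^0-X$.

Put $\mu_0=c_1/\max\{1,\|X\|_*\}$ and let $0<\mu<\mu_0$. If $\|U-U^0\|_1\ge1$, then $J(U)-J(X)\ge c_1-\mu\|X\|_*>0$. Otherwise,

$$
J(U)-J(X)\ge(c_1-\mu)\|U-U^0\|_1+\tfrac12\mu\rho\sqrt p\,\|U^0-X\|_F,
$$

which is positive unless $U=X$. ∎
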